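\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bi}{\beta_i}
\newcommand{\bg}{\beta_{gi}}
\newcommand{\dg}{d_{gi}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\myparagraph}[1]{\smallskip\textbf{\emph{#1}}.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\TV}{TV}

\title{The Price of Ignoring Range in\\ Memoryless Bearing-Only Visual Homing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much accuracy a homing robot loses by not knowing the ranges of its $N$ landmarks. The robot is holonomic, has a compass and correct correspondences, and applies a memoryless law to its current bearings and to home bearings stored with small, independent Gaussian errors. We compare the radius outside which it is driven toward home with the Cram\'er--Rao bound for a known map. The best worst-case ratio has order $N^{1/4}$ in every fixed dimension $d\ge2$. In contrast, every smooth law with a nonsingular linearization, including the Average Landmark Vector method, loses a factor of order at least $N^{1/2}$ in some scene. On well-conditioned scenes, the optimal order is attained by the gradient law of Tron and Daniilidis with the reshaping function $(1-c)^2$, which needs no tuning and whose linearization vanishes. A second, discontinuous law attains it on all non-degenerate scenes. For locally Lipschitz laws in the plane, the lower bound also applies to the location of a unique, asymptotically stable equilibrium, whatever path leads to it.
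\end{abstract}

\section{INTRODUCTION}

Suppose that a robot records the directions of $N$ landmarks from its home, each with a small error, and later returns by comparing them with the directions that it currently sees. A nearby landmark says a great deal about where home is. A distant one says almost nothing, but carries the same angular error. A robot that knew the ranges would weight the landmarks accordingly. A bearing-only controller does not have these weights, so that a few useful landmarks can be drowned out by the background. We determine how much of the resulting loss is unavoidable.

\myparagraph{Previous work}
The Average Landmark Vector (ALV) method \cite{ALV} moves the robot along the difference between the sums of the current and stored bearings. Tron and Daniilidis \cite{TD} placed it in a family of range-free gradient laws, indexed by a reshaping function $f$, and gave conditions for their global convergence. They also computed the first-order covariance of the final position under noise in the stored bearings, and displayed its trace as a heat map. Later work adds field of view constraints \cite{KT} and tunes $f$ numerically to shorten the paths of a formation \cite{WAT}. Other range-free methods are justified by showing that the robot gets closer to home as it moves \cite{Franz,Lim}. We use this property to define accuracy.

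The effect of noise is compared across homing methods in \cite{SN}. In visual servoing, it has been used to select landmarks \cite{BGH} and to bound the final error of a given configuration \cite{CY}. These works analyze particular controllers or configurations. We know of no earlier result on the best accuracy available to an arbitrary range-free law.

The exponent $1/4$ is familiar in statistics. A mean vector in $\real{N}$ can be detected in unit Gaussian noise once its norm has order $N^{1/4}$ \cite{IS,Baraud}, and knowing that its entries are non-negative does not improve this order \cite{WWG}. A related question about the sign of such a vector arises when ranking experts \cite{PCV}. We borrow from this literature the device of hiding a signal in a random subset of the coordinates. Fourth-power error costs are also classical in adaptive filtering \cite{WW}. These results do not settle the control problem. A controller must find a good direction at all positions at once, and a lower bound on its final position must allow for paths that temporarily lead away from home.

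\myparagraph{Paper contributions}
We keep the setting of \cite{TD}: a holonomic robot with a compass, correct correspondences, a memoryless law, and small independent errors in the stored bearings. We measure the position error in units of the Cram\'er--Rao bound for a known map, and call this ratio the loss.

In \S\ref{sec:regular}, we show that the heat maps of \cite{TD} are the same for all smooth $f$ with $f'(1)<0$, and that every smooth law with a nonsingular linearization has a worst-case loss of order at least $N^{1/2}$. In \S\ref{sec:quartic}, we show that the choice $f(c)=(1-c)^2$, for which the first-order covariance is undefined, reduces the loss to $N^{1/4}$ on well-conditioned scenes. If the ranges differ by a factor at most $L$, the bound becomes $\min\{N^{1/4},L^{1/2}\}$. In \S\ref{sec:general}, we give a discontinuous law with loss $O(N^{1/4})$ on all non-degenerate scenes. Finally, in \S\ref{sec:lower}, we prove matching lower bounds. In any dimension, they limit the region where a measurable law can be relied on to approach home. In the plane, they also limit the location of the equilibria of continuous laws, by way of an inclusion--exclusion identity for winding numbers. The results of \S\ref{sec:quartic}--\ref{sec:lower} concern the exact nonlinear system.

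\section{NOTATION AND DEFINITIONS}

A \emph{scene} consists of a home $x_g\in\real{d}$, $d\ge2$, and landmarks $x_1,\dots,x_N\ne x_g$, not necessarily distinct. Scenes are always \emph{non-degenerate}: no line through $x_g$ contains all the landmarks. The ranges and bearings at $x\notin\{x_i\}$ are
\[
 d_i=\norm{x_i-x},\qquad \bi=(x_i-x)/d_i,
\]
and their values at home are $\dg$ and $\bg$. We let $\dmin=\min_i\dg$ and call $\Lambda=\max_i\dg/\dmin$ the \emph{depth ratio}. For a unit vector $v$ we write $P_v=I-vv^T$, and we abbreviate $P_i=P_{\bg}$.

The robot stores the noisy home bearings
\begin{equation}\label{eq:noise}
 b_i=y_i/\norm{y_i},\qquad y_i=\bg+\sigma\xi_i,
\end{equation}
where the $\xi_i$ are independent standard Gaussian vectors, drawn once. To first order, $b_i-\bg=\sigma P_i\xi_i$, which has the covariance assumed in \cite{TD}. The current bearings are exact.

A \emph{law} is a Borel function $U$, and the closed loop is
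\[
 \dot x=u=U(\beta_1,\dots,\beta_N;b_1,\dots,b_N).
\]
A law has no memory of the trajectory, so it cannot triangulate ranges from earlier views. The gradient laws of \cite{TD} use the cost $\varphi=\sum_id_if(b_i^T\bi)$, and are given by
\begin{equation}\label{eq:gradlaw}
 u=-\grad\varphi=\sum_i\bigl(f(b_i^T\bi)\bi+f'(b_i^T\bi)P_{\bi}b_i\bigr).
\end{equation}
The ALV method corresponds to $f(c)=1-c$.

For $k=0,1,2$, define
\[
 M_k=\sum_i\dg^{-k}P_i,\quad \lambda_k=\lambda_{\min}(M_k),\quad
 \kappa_k=\frac{\tr M_k}{\lambda_k}.
\]
When the landmark positions are known, the Fisher information of $\{y_i\}$ about $x_g$ is $\sigma^{-2}M_2$. Our benchmark is the corresponding \emph{Cram\'er--Rao radius} $\rho=\sigma(\tr M_2^{-1})^{1/2}$, which satisfies
\begin{equation}\label{eq:rho}
 \sigma^2/\lambda_2\le\rho^2\le d\sigma^2/\lambda_2 .
\end{equation}
A scene is \emph{well conditioned} if $\kappa_0,\kappa_2\le250d$; any larger constant would serve as well. This means that the home bearings are not concentrated near one line, and that the Cram\'er--Rao ellipsoid is not too elongated.

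For given $\{b_i\}$, a law \emph{guides the robot to within $R$} if $u^T(x_g-x)$ has a positive infimum on every bounded subset of $\{x:\norm{x-x_g}\ge R\}\setminus\{x_i\}$. For a bounded law, it follows by differentiating $\norm{x-x_g}^2$ that every Filippov solution reaches the closed ball of radius $R$ about $x_g$ in finite time and stays there.

\begin{problem}\label{prob}
Fix $\delta\in(0,0.49)$. How small can $K=K(N)$ be, if a single law must guide the robot to within $K\rho$, with probability at least $1-\delta$, in every scene with small noise?
\end{problem}

The conditions on the noise are made explicit in the theorems. Constants denoted by $C$, $C'$ and $c_0$ are positive and depend at most on $d$ and $\delta$, unless stated otherwise.

We close with some elementary geometry. For $x\notin\{x_g,x_1,\dots,x_N\}$, let $\theta_i$ be the angle between $\bi$ and $\bg$, and let
\[
 r=\norm{x_g-x},\quad v_*=\frac{x_g-x}{r},\quad \bar r=\frac{r}{1+r/\dmin}.
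\]
If $r\ge R$ and $R\le\dmin$, then $\bar r\ge R/2$. We have
\begin{equation}\label{eq:triangle}
 rv_*=d_i\bi-\dg\bg .
\end{equation}
Applying $P_{\bi}$ and $P_i$, and using $d_i\le\dg+r$, gives
\begin{gather}
 P_{\bi}\bg=-\frac{r}{\dg}P_{\bi}v_*,\label{eq:proj}\\
 \sin\theta_i=\frac{r}{\dg}\norm{P_{\bi}v_*}=\frac{r}{d_i}\norm{P_iv_*}
 \ge\frac{\bar r}{\dg}\norm{P_iv_*}.\label{eq:sine}
\end{gather}
We also use the following bound for $a\ne0$, with the convention $0/\norm{0}=0$:
\begin{equation}\label{eq:unit}
 \Bigl\|\frac{a'}{\norm{a'}}-\frac{a}{\norm{a}}\Bigr\|\le\frac{2\norm{a'-a}}{\norm a}.
\end{equation}

\section{SENSITIVITY OF REGULAR LAWS}\label{sec:regular}

Call a law \emph{regular} if, for non-collinear stored bearings, it vanishes at $\{\bi\}=\{b_i\}$ and is $C^1$ nearby, and if its noise-free closed loop has a nonsingular Jacobian at $x_g$ in every scene. To first order, such a law is $u=\sum_iA_i(\bi-b_i)$, where the matrices $A_i=A_iP_i$ depend only on the home bearings. The differential of $\bi$ at home is $-P_i/\dg$. By the implicit function theorem, the noise displaces the equilibrium, to first order, by the Gaussian vector
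\begin{equation}\label{eq:displacement}
 -\sigma J^{-1}\sum_iA_i\xi_i,\qquad J=\sum_iA_i/\dg .
\end{equation}
Its mean squared norm $\sigma_x^2$ is the sensitivity measure of \cite{TD}. With known ranges, we could take $A_i=P_i/\dg$ and obtain $\sigma_x=\rho$. Without them, we have the following.

\begin{proposition}\label{prop:alv}
Let $f$ be $C^2$ near $1$, with $f(1)=0$ and $f'(1)<0$. Then the law \eqref{eq:gradlaw} is regular, and
\[
 \sigma_x^2=\sigma^2\tr(M_1^{-1}M_0M_1^{-1})\le d\min\{\kappa_2N,\kappa_0\Lambda\}\rho^2 .
\]
In particular, $\sigma_x$ does not depend on $f$.
\end{proposition}
\begin{proof}
Here $A_i=-f'(1)P_i$, which gives the formula and the bound $\sigma_x^2\le\sigma^2dN/\lambda_1^2$. Comparing the matrices term by term, $\lambda_1\ge\dmin\lambda_2$ and $\lambda_1\ge\lambda_0/(\Lambda\dmin)$. Moreover, $\dmin^{-2}\le\kappa_2\lambda_2$ and $N\le\kappa_0\lambda_0$. Hence
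\begin{equation}\label{eq:lambda1}
 N/\lambda_1^2\le\min\{\kappa_2N,\kappa_0\Lambda\}/\lambda_2,
\end{equation}
and we conclude by \eqref{eq:rho}.
\end{proof}

No other choice of gains improves the worst-case order.

\begin{proposition}\label{prop:regular}
For every regular law with $N\ge2$ and every $L\ge1$, there is a well-conditioned scene with $\Lambda\le L$ and
\[
 \sigma_x^2\ge\tfrac1{24}\min\{\lfloor N/2\rfloor,L\}\,\rho^2 .
\]
\end{proposition}
\begin{proof}
Let $n=\lfloor N/2\rfloor$, $D=\min\{n,L\}$ and $k=\lfloor n/D\rfloor\ge n/(2D)$. Let $e_1,e_2$ be the first two coordinate vectors. Give $n$ landmarks the home bearing $e_1$ and the others the home bearing $e_2$. This fixes the $A_i$. Since $J$ is nonsingular, so is $\sum_iA_iA_i^T$. A common invertible left factor in the $A_i$ does not change \eqref{eq:displacement}, so we may assume $\sum_iA_iA_i^T=I$. The Frobenius norms then satisfy $\sum_i\norm{A_i}_F\le\sqrt{dN}$.

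In each of the two groups, put the $k$ landmarks with the smallest $\norm{A_i}_F$ at range $1$, and the rest at range $D$. Then $\kappa_0,\kappa_2\le3d$, $\lambda_2\ge k$, and
\[
 \norm J_F\le(k/n+1/D)\sqrt{dN}\le2\sqrt{dN}/D .
\]
Therefore $\sigma_x=\sigma\norm{J^{-1}}_F\ge\sigma d/\norm J_F$, while $\rho^2\le2d\sigma^2D/n$. It follows that $\sigma_x^2/\rho^2\ge Dn/(8N)\ge D/24$.
\end{proof}

\section{HOMING WITH A QUARTIC COST}\label{sec:quartic}

We now take $f(c)=(1-c)^2$, which is of fourth order in the bearing error. It satisfies the convergence conditions of \cite{TD}, but $f'(1)=0$. The law \eqref{eq:gradlaw} becomes
\begin{equation}\label{eq:quartic}
 u=\sum_i\bigl((1-b_i^T\bi)^2\bi-2(1-b_i^T\bi)P_{\bi}b_i\bigr).
\end{equation}

A scalar model shows why this choice helps. If the observed angular errors are $\theta_i+\sigma\xi_i$ with $\theta_i\ge0$, then the sum of their cubes has mean
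\[
 \sum_i(\theta_i^3+3\sigma^2\theta_i)\ge\sigma\sum_i\theta_i^2 .
\]
The cubic term responds to a few near landmarks. The linear term, which is created by the noise, pools many distant ones. Together they dominate the quadratic form of the Fisher information, and they need to overcome fluctuations of order $\sigma^3\sqrt N$. Two lemmas make this precise. Their proofs are in the Appendix.

\begin{lemma}\label{lem:moments}
There is $\sigma_0=\sigma_0(d)>0$ such that, for $0<\sigma\le\sigma_0$, every unit vector $t$ and $\mu=t^T\bg$,
\begin{align}
 \E(1-t^Tb_i)^2&=q_0+q_1(1-\mu)+q_2(1-\mu)^2,\label{eq:second}\\
 \E(t^Tb_i)^3&=\psi(\mu):=p_1\mu+p_3\mu^3.\label{eq:third}
\end{align}
The coefficients depend only on $d$ and $\sigma$. They satisfy $0\le q_0\le C\sigma^4$, $q_1,p_1\ge\sigma^2$, $q_2,p_3\ge\frac12$ and $p_1+p_3\le1$.
\end{lemma}

\begin{lemma}\label{lem:uniform}
Let $g_i(p,b)=g(p,x_g,x_i,b)$ and $m_i(p)=m(p,x_g,x_i)\ge0$, where $g$ and $m$ are semialgebraic functions and $p$ is a finite-dimensional parameter. Assume that, for every unit vector $b$ and $\zeta=\norm{b-\bg}$,
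\begin{equation}\label{eq:increment}
 \abs{g_i(p,b)-g_i(p,\bg)}\le20\bigl(m_i(p)^{2/3}\zeta+\zeta^3\bigr).
\end{equation}
Let $\varepsilon>0$. With probability at least $1-\delta$, for all $p$,
\[
 \Bigl|\sum_i\bigl(g_i(p,b_i)-\E g_i(p,b_i)\bigr)\Bigr|
 \le\varepsilon\sum_im_i(p)+C\sigma^3\sqrt N,
\]
where $C$ depends only on $d,\delta,\varepsilon,g$ and $m$.
\end{lemma}

We can now prove our first main result. In terms of squared error, it replaces the factor $\kappa_2N$ of Proposition~\ref{prop:alv} by its square root.

\begin{theorem}\label{thm:quartic}
There is $C$ with the following property. In any scene, let
\[
 R=C\min\{(\kappa_2N)^{1/4},(\kappa_0\Lambda)^{1/2}\}\,\rho .
\]
If $\sigma\le\min\{\sigma_0,N^{-1/2}\}$ and $R\le\dmin$, then, with probability at least $1-\delta$, the law \eqref{eq:quartic} guides the robot to within $R$.
\end{theorem}
\begin{proof}
Let $s_i=\norm{\bi-\bg}$ and $w_i=(d_i+\dg)s_i/(2r)$. Since $1-\cos\theta_i=s_i^2/2$, equation \eqref{eq:triangle} gives $v_*^T(\bi-\bg)=w_is_i$, and hence $w_i\le1$. From $r\le d_i+\dg$, $\sin\theta_i\le s_i$ and \eqref{eq:sine}, we get
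\begin{equation}\label{eq:w}
 \max\{s_i,\norm{P_{\bi}v_*},\norm{P_iv_*}\}\le2w_i .
\end{equation}

\myparagraph{Step 1) The mean}
By \eqref{eq:second}, the expected cost is the noise-free cost for the function $q_0+q_1(1-c)+q_2(1-c)^2$. Hence
\begin{multline*}
 \E u=\sum_i\Bigl(q_0\bi+q_1(\bi-\bg)\\
 +q_2\frac{s_i^2}{2}(\bi-\bg-P_{\bi}\bg)\Bigr).
\end{multline*}
By \eqref{eq:proj}, $v_*^TP_{\bi}\bg\le0$. As $N\sigma^4\le\sigma^3\sqrt N$, we obtain
\begin{equation}\label{eq:mean}
 \E\,v_*^Tu\ge\sum_iw_i\bigl(\sigma^2s_i+\tfrac14s_i^3\bigr)-C'\sigma^3\sqrt N .
\end{equation}

\myparagraph{Step 2) The fluctuations}
With $\omega=\bi-b$, the contribution to $v_*^Tu$ of landmark $i$ with stored bearing $b$ is
\[
 g_i(x,b)=\tfrac14\norm\omega^4\,v_*^T\bi+\norm\omega^2\,\omega^TP_{\bi}v_* .
\]
By \eqref{eq:w}, its gradient in $\omega$ has norm at most $\norm\omega^3+6w_i\norm\omega^2$. The left side of \eqref{eq:increment} is therefore at most
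\[
 \zeta(s_i+\zeta)^3+6w_i\zeta(s_i+\zeta)^2\le20(w_is_i^2\zeta+\zeta^3),
\]
where we used $s_i\le2w_i\le2$ and $\zeta\le2$. Thus \eqref{eq:increment} holds with $p=x$ and $m_i=w_is_i^3$. We apply Lemma~\ref{lem:uniform} with $\varepsilon=1/8$, and combine it with \eqref{eq:mean} and the inequality $\sigma^2s/2+s^3/8\ge\sigma s^2/2$. After enlarging $C'$, with probability at least $1-\delta$ and for all $x$,
\[
 v_*^Tu\ge\frac{\sigma^2}2\sum_iw_is_i+\frac\sigma2\sum_iw_is_i^2-C'\sigma^3\sqrt N .
\]

\myparagraph{Step 3) The radius}
Let $a_i=\norm{P_iv_*}$. We have $w_i\ge a_i/2$ and $s_i\ge\bar ra_i/\dg$. Also $\sum_ia_i^2/\dg\ge\lambda_1$ and, by H\"older's inequality,
\[
 \sum_i\frac{a_i^3}{\dg^2}\ge
 \frac{(\sum_ia_i^2\dg^{-2})^{3/2}}{(\sum_i\dg^{-2})^{1/2}}
 \ge\frac{\lambda_2}{\sqrt{\kappa_2}} .
\]
Consequently,
\[
 v_*^Tu\ge\frac{\sigma^2\lambda_1}{4}\,\bar r
 +\frac{\sigma\lambda_2}{4\sqrt{\kappa_2}}\,\bar r^2-C'\sigma^3\sqrt N .
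\]
Suppose $r\ge R$, so that $\bar r\ge R/2$. By \eqref{eq:rho} and \eqref{eq:lambda1}, if $C$ is large enough, one of the two positive terms exceeds $(C'+1)\sigma^3\sqrt N$. Hence $v_*^Tu\ge\sigma^3\sqrt N$.
\end{proof}

The law \eqref{eq:quartic} uses neither $\sigma$ nor any bound on the ranges. It is slow near home, but a positive state-dependent gain changes the speed without changing the paths.

\section{A CONTROL LAW FOR ARBITRARY SCENES}\label{sec:general}

Theorem~\ref{thm:quartic} weakens when the informative landmarks are nearly aligned with home, since $\kappa_2$ is then large. To remove this dependence, we first collect all the directions in which home could plausibly lie, and then choose a motion that is compatible with all of them.

For a unit vector $v$, let $t_i(v)=-P_{\bi}v/\norm{P_{\bi}v}$, with $t_i(v)=0$ if $P_{\bi}v=0$. This is the direction in which $\bi$ would turn if the robot moved along $v$. With $\eta=1/(2d+2)$, define a score and a set of unit vectors by
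\begin{gather*}
 S(v)=\sum_i\bigl(t_i(v)^Tb_i\bigr)^3,\\
 V=\{v:S(v)\ge(1-\eta)\sup S\}.
\end{gather*}
The law chooses $u$ such that
\begin{equation}\label{eq:cone}
 \norm u=1,\qquad u^Tv\ge0\ \text{ for all }v\in V,
\end{equation}
and sets $u=0$ if this is impossible. The conditions are semialgebraic, so there is a semialgebraic choice of $u$. In the plane, $S$ is piecewise constant with at most $2N$ breakpoints, and the law can be evaluated by sorting the bearings.

Assume $\sigma\le\sigma_0$ and let $\mu_i(v)=t_i(v)^T\bg$. By \eqref{eq:proj} and \eqref{eq:third},
\begin{equation}\label{eq:mu}
\begin{gathered}
 \mu_i(v)=\sin\theta_i\;t_i(v)^Tt_i(v_*),\\
 \bar S(v):=\E S(v)=\sum_i\psi\bigl(\mu_i(v)\bigr).
\end{gathered}
\end{equation}
Since $\psi$ is increasing, $\bar S$ is largest at the true direction $v_*$, where it equals $S_*=\sum_i\psi(\sin\theta_i)$.

\begin{lemma}\label{lem:cone}
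Suppose that $S_*>0$ and $\abs{S(v)-\bar S(v)}\le\eta S_*/4$ for all unit $v$. Then \eqref{eq:cone} has a solution, and every solution satisfies $u^Tv_*\ge\sin\alpha$, where
\[
 \alpha=\min\Bigl\{1,\frac{\eta S_*}{12r\sum_i\dg^{-1}}\Bigr\}.
\]
\end{lemma}
\begin{proof}
The hypothesis gives $\abs{\sup S-S_*}\le\eta S_*/4$, and so
\begin{equation}\label{eq:sandwich}
 \{\bar S\ge(1-\tfrac\eta2)S_*\}\subseteq V\subseteq\{\bar S\ge(1-\tfrac{3\eta}2)S_*\}.
\end{equation}
Suppose that $0$ lies in the convex hull of $V$. By Carath\'eodory's theorem, it is a convex combination of $v_0,\dots,v_d\in V$. The function $\mu_i(v)$ has the sign of the linear function $-v^TP_{\bi}\bg$, so for each $i$ there is a $k$ with $\mu_i(v_k)\le0$. Hence $\sum_k\bar S(v_k)\le dS_*$. However, \eqref{eq:sandwich} gives $\sum_k\bar S(v_k)\ge(d+\frac14)S_*$. Thus $0$ is not in the convex hull, and a separating hyperplane provides a solution of \eqref{eq:cone}.

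Next, \eqref{eq:sine}, \eqref{eq:unit} and \eqref{eq:mu} give
\[
 \abs{\mu_i(v)-\mu_i(v_*)}\le2r\norm{v-v_*}/\dg .
\]
Since $\psi'\le3$ on $[-1,1]$, the first inclusion in \eqref{eq:sandwich} shows that $V$ contains the spherical cap of angular radius $\alpha$ about $v_*$. This cap lies in the hemisphere centered at $u$, so $u^Tv_*\ge\sin\alpha$.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{thm:general}
There is $C$ with the following property. In any scene, let $R=CN^{1/4}\rho$. If $\sigma\le\sigma_0$ and $R\le\dmin$, then, with probability at least $1-\delta$, the law \eqref{eq:cone} guides the robot to within $R$.
\end{theorem}
\begin{proof}
Take $p=(x,v)$, $g_i(p,b)=(t_i(v)^Tb)^3$ and $m_i=\sin^3\theta_i$. The left side of \eqref{eq:increment} is at most $3\zeta(\sin\theta_i+\zeta)^2$, so Lemma~\ref{lem:uniform} applies. We use $\varepsilon=\eta/16$ and $\sum_im_i\le2S_*$. With probability at least $1-\delta$, for all $x$ and $v$,
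\[
 \abs{S(v)-\bar S(v)}\le\eta S_*/8+C'\sigma^3\sqrt N .
\]
For $s\ge0$ we have $\psi(s)\ge\sigma^2s+s^3/2\ge\sigma s^2$. If $r\ge R$, then \eqref{eq:sine} and \eqref{eq:rho} give
\[
 S_*\ge\sigma\sum_i\sin^2\theta_i\ge\sigma\lambda_2\bar r^2\ge\tfrac14C^2\sigma^3\sqrt N .
\]
For large $C$, Lemma~\ref{lem:cone} therefore applies at every such $x$, and $\alpha$ is bounded away from zero when $r$ is bounded.
\end{proof}

\section{LOWER BOUNDS FOR ALL LAWS}\label{sec:lower}

Sliding a landmark along a line does not change its bearing from the points of that line that lie behind it. We use this to build scenes that have different homes, but look the same along a side of a small triangle.

\subsection{A family of scenes}

Fix $N\ge4$, $L\ge2$ and $0<\sigma\le1$. Let $\epsilon=10^{-4}$ and
\begin{gather*}
 n=\lfloor N/4\rfloor,\qquad D=\min\{L/2,\sqrt n\},\\
 k=\lfloor n/D\rfloor,\qquad h=\epsilon\sigma D/\sqrt n\le\epsilon .
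\end{gather*}
The construction lies in the plane spanned by $e_1,e_2$. Let $\nu_1=e_1$, let $\nu_2,\nu_3$ be its rotations by $\pm120^\circ$, and let $\tau_j$ be a unit vector of the plane orthogonal to $\nu_j$. The lines
\[
 \ell_j(t)=h\nu_j+t\tau_j,\qquad j=1,2,3,
\]
bound an equilateral triangle $T$ centered at the origin. Its $j$-th side is the part of $\ell_j$ with $\abs t\le\sqrt3h$. We also let $\tau_0=e_1$ and $\ell_0(t)=t\tau_0$.

Split the landmarks into groups $G_1,G_2,G_3$ of size $n$ and a group $G_0$ containing the rest. A landmark of $G_j$ is either \emph{near}, at $\ell_j(1)$, or \emph{far}, at $\ell_j(D)$. In $G_0$, a fixed set of $k$ landmarks is near and the others are far. Let $K=(K_1,K_2,K_3)$, where $K_j\subseteq G_j$ has size $k$, and let $B\subseteq\{1,2,3\}$. In the layout $(B,K)$, the landmarks of $K_j$ are near for $j\in B$, and all others in $G_1\cup G_2\cup G_3$ are far. The scene $(B,K,z)$ has this layout and the home $z\in\{0,2he_1\}$. The first home is inside $T$, and the second is outside. Let $\mathcal F$ be the family of these scenes with $B\ne\emptyset$.

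We give the law access to $y=\{y_i\}$, which determines $\{b_i\}$. For a fixed home and $j\in\{1,2,3\}$, consider three distributions of $\{y_i\}_{i\in G_j}$. Under $F_j$, the whole group is far. Under $Q_j$, a uniformly random subset of size $k$ is near. Under $H_j$, every mean $\bg$ in \eqref{eq:noise} is replaced by $\tau_j$. The data of $G_0$ always have the analogous distribution $H_0$. The product $H=H_0\times\dots\times H_3$ does not depend on the home. We write $\TV$ for the total variation distance.

\begin{lemma}\label{lem:family}
Every scene in $\mathcal F$ is well conditioned, and satisfies $\Lambda\le L$, $\dmin\ge1/2$ and $\rho^2\le22d\sigma^2D/n$. For both homes and $j=1,2,3$,
\[
 \TV(F_j,H_j)\le3\epsilon,\qquad \TV(Q_j,F_j)\le12\epsilon .
\]
\end{lemma}
The proof is in the Appendix.

\subsection{An identity for winding numbers}

Let $d=2$, and let the law be continuous in the current bearings. For fixed $y$, the closed-loop field depends on the layout and not on the home. It is continuous on $T$, which contains no landmark. Let $W_B$ be its winding number along $\partial T$ in the layout $(B,K)$. This is defined when the field has no zero on $\partial T$. Note that $W_\emptyset$ is a function of $y$ alone.

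\begin{lemma}\label{lem:winding}
Fix $y$ and $K$. If $W_B$ is defined for the seven nonempty sets $B$, then $W_\emptyset$ is defined, and
\[
 \sum_{B\subseteq\{1,2,3\}}(-1)^{\abs B}W_B=0 .
\]
\end{lemma}
\begin{proof}
From any point of the $j$-th side, all the landmarks of $G_j$ have bearing $\tau_j$, whether they are near or far. For $j\notin B$, the fields for $B$ and $B\cup\{j\}$ therefore coincide on that side. In particular, the field for $\emptyset$ has no zero on $\partial T$. Now write $2\pi W_B$ as the sum of the changes in the angle of the field along the three sides. The contributions of side $j$ to the alternating sum cancel in the pairs $B$, $B\cup\{j\}$.
\end{proof}

\subsection{The lower bound}

We say that a planar closed loop \emph{settles within $R$} if its field has no zero at distance $R$ or more from home, and has odd winding number on the circle of radius $R$ about home. A continuous law that guides the robot to within $R$ has this property. So does a locally Lipschitz closed loop whose only equilibrium is asymptotically stable and at distance less than $R$ from home, because such an equilibrium has index one \cite{KZ}. In the second case, nothing is assumed about the shape of the trajectories.

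\begin{theorem}\label{thm:lower}
Let $N\ge4$, $L\ge2$, $0<\sigma\le1$ and $R=h/2$. In every scene of $\mathcal F$,
\begin{equation}\label{eq:Rlower}
 R\ge c_0\min\{N^{1/4},L^{1/2}\}\,\rho .
\end{equation}
Moreover, the following hold for every law, even one designed for these values of $N$, $L$ and $\sigma$.
\begin{enumerate}
\item[(a)] In some scene of $\mathcal F$, there is a point $x$ at distance $2R$ from home where $u^T(x_g-x)>0$ has probability at most $0.51$.
\item[(b)] If $d=2$ and the law is continuous in the current bearings, then in some scene of $\mathcal F$ the closed loop fails to settle within $R$ with probability at least $1/15$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:family} gives $R/\rho\ge\epsilon\sqrt{D/(88d)}$. Since $n\ge N/7$, this implies \eqref{eq:Rlower}. From now on, the sets $K_j$ are independent and uniformly random.

(a) Take $x=he_1$, which lies on the first side of $T$, midway between the two homes. The current bearings at $x$ are the same in all the scenes $(\{1\},K,z)$, so $u$ is the same function of $y$ in all of them. For either home, the distribution of $y$ is within $15\epsilon+3\epsilon+3\epsilon$ of $H$. The robot approaches the first home when $u^Te_1<0$, and the second when $u^Te_1>0$. One of these events has probability at most $1/2$ under $H$. For the corresponding home, the probability of approaching it, averaged over $K$, is at most $1/2+21\epsilon<0.51$. This bound then holds for some $K$.

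(b) Suppose that the failure probability is below $1/15$ in every scene of $\mathcal F$. Fix a home $z$. Draw $K$, and then draw $y$ from the scene $(\{1,2,3\},K,z)$. We use this same $y$ in all eight layouts.

For $B\ne\emptyset$, the event that the field of the layout $(B,K)$ fails to settle within $R$ of $z$ depends only on $y$ and $\{K_j\}_{j\in B}$. Had we drawn $y$ from the scene $(B,K,z)$, the joint distribution of these variables would differ only in the independent factors for $j\notin B$, which would be $F_j$ instead of $Q_j$. There are at most two such factors. By Lemma~\ref{lem:family}, the event has probability at most $1/15+24\epsilon$. All seven fields therefore settle with probability at least $8/15-168\epsilon$.

Suppose that they do. If $z=0$, they have no zeros between the circle of radius $R$ and $\partial T$, so the seven numbers $W_B$ are odd. By Lemma~\ref{lem:winding}, $W_\emptyset$ is odd. If $z=2he_1$, they have no zeros in $T$, so the seven numbers vanish, and $W_\emptyset=0$.

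For either home, the marginal distribution of $y$ is within $45\epsilon$ of $H$. Under $H$, each of the two disjoint events ``$W_\emptyset$ is odd'' and ``$W_\emptyset=0$'' then has probability at least $8/15-213\epsilon>1/2$. This is a contradiction.
\end{proof}

Repeated landmarks are only a convenience. The final inequalities are strict, so the proof is unaffected if each landmark is given its own near and far positions on its line, close enough to the ones above.

For small $\sigma$, the scenes of $\mathcal F$ satisfy the hypotheses of Theorems~\ref{thm:quartic} and~\ref{thm:general}. Hence Theorems~\ref{thm:general} and~\ref{thm:lower}(a) solve Problem~\ref{prob}: the smallest factor is $\Theta(N^{1/4})$. On well-conditioned scenes with $\Lambda\le L$, where $L\ge2$, the smallest factor is $\Theta(\min\{N^{1/4},L^{1/2}\})$, and the single law \eqref{eq:quartic} attains it for all $L$.

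\section{CONCLUSIONS}

For a memoryless homing robot with small errors in its stored bearings, the worst-case price of ignoring range is a factor of order $N^{1/4}$. Regular laws pay at least $N^{1/2}$. On well-conditioned scenes, squaring the ALV reshaping function closes this gap, and it improves the worst-case order once the depth ratio exceeds $\sqrt N$. A first-order sensitivity analysis cannot detect the improvement.

Our results concern orders of growth. We have not optimized the constants or run simulations, so we do not know how large $N$ must be for the gain to matter in practice. Two further questions remain open. The first is whether Theorem~\ref{thm:lower}(b) extends to $d\ge3$, where our bound for arbitrary laws covers only monotone approach to home. The second is whether a law that needs no correspondences can improve on the order of the ALV method.

\begin{thebibliography}{99}

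\bibitem{ALV} D.~Lambrinos, R.~M\"oller, R.~Pfeifer, and R.~Wehner, ``Landmark navigation without snapshots: the average landmark vector model,'' in \emph{G\"ottingen Neurobiology Conference}, 1998.

\bibitem{TD} R.~Tron and K.~Daniilidis, ``Technical report on optimization-based bearing-only visual homing with applications to a 2-D unicycle model,'' arXiv:1402.3584, 2014.

\bibitem{KT} A.~Karimian and R.~Tron, ``Bearing-only navigation with field of view constraints,'' arXiv:2009.07308, 2020.

\bibitem{WAT} Z.~Wang, S.~B. Andersson, and R.~Tron, ``Bearing-based formation control with optimal motion trajectory,'' arXiv:2203.11967, 2022.

\bibitem{Franz} M.~O. Franz, B.~Sch\"olkopf, H.~A. Mallot, and H.~H. B\"ulthoff, ``Where did I take that snapshot? Scene-based homing by image matching,'' \emph{Biological Cybernetics}, vol.~79, 1998.

\bibitem{Lim} J.~Lim and N.~Barnes, ``Robust visual homing with landmark angles,'' in \emph{Robotics: Science and Systems}, 2009.

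\bibitem{SN} D.~Schroeter and P.~Newman, ``On the robustness of visual homing under landmark uncertainty,'' in \emph{Intelligent Autonomous Systems}, 2008.

\bibitem{BGH} D.~Burschka, J.~Geiman, and G.~Hager, ``Optimal landmark configuration for vision-based control of mobile robots,'' in \emph{IEEE International Conference on Robotics and Automation}, 2003.

\bibitem{CY} G.~Chesi and H.~L. Yung, ``Performance limitation analysis in visual servo systems: bounding the location error introduced by image points matching,'' in \emph{IEEE International Conference on Robotics and Automation}, 2009.

\bibitem{IS} Y.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Baraud} Y.~Baraud, ``Non-asymptotic minimax rates of testing in signal detection,'' \emph{Bernoulli}, vol.~8, 2002.

\bibitem{WWG} Y.~Wei, M.~J. Wainwright, and A.~Guntuboyina, ``The geometry of hypothesis testing over convex cones: Generalized likelihood tests and minimax radii,'' arXiv:1703.06810, 2017.

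\bibitem{PCV} E.~Pilliat, A.~Carpentier, and N.~Verzelen, ``Optimal permutation estimation in crowd-sourcing problems,'' \emph{Annals of Statistics}, vol.~51, 2023.

\bibitem{WW} E.~Walach and B.~Widrow, ``The least mean fourth (LMF) adaptive algorithm and its family,'' \emph{IEEE Transactions on Information Theory}, vol.~30, 1984.

\bibitem{KZ} M.~A. Krasnosel'skii and P.~P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{SY} G.~Stengle and J.~E. Yukich, ``Some new Vapnik--Chervonenkis classes,'' \emph{Annals of Statistics}, vol.~17, 1989.

\bibitem{Pollard} D.~Pollard, \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics, 1990.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, 1963.

\end{thebibliography}

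\appendix

\subsection{Proof of Lemma~\ref{lem:moments}}

Let $\zeta_i=\norm{b_i-\bg}$. By \eqref{eq:unit}, $\zeta_i\le2\sigma\norm{\xi_i}$, so that $\E\zeta_i^j\le C\sigma^j$ for $1\le j\le6$. As $\sigma\to0$, we have $\zeta_i/\sigma\to\norm{P_i\xi_i}$, and dominated convergence gives $\E\zeta_i^2=(d-1+o(1))\sigma^2$.

Write $b_i=\gamma\bg+\sqrt{1-\gamma^2}\,w$, where $\gamma=1-\zeta_i^2/2$. By symmetry, $w$ is independent of $\gamma$ and uniform on the unit sphere of $\bg^\perp$. The variable $t^Tw$ is symmetric, with variance $(1-\mu^2)/(d-1)$. Expanding the square and the cube gives \eqref{eq:second} and \eqref{eq:third} with
\begin{align*}
 q_0&=\E(1-\gamma)^2=O(\sigma^4),\\
 q_1&=2\E[\gamma(1-\gamma)]+\frac{2\E(1-\gamma^2)}{d-1}=(d+1+o(1))\sigma^2,\\
 q_2&=\E\gamma^2-\frac{\E(1-\gamma^2)}{d-1}=1+o(1),\\
 p_1&=\frac{3\E[\gamma(1-\gamma^2)]}{d-1}=(3+o(1))\sigma^2,\\
 p_3&=\E\gamma^3-p_1=1+o(1).
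\end{align*}
The stated bounds follow for small $\sigma$.

\subsection{Proof of Lemma~\ref{lem:uniform}}

\myparagraph{Step 1) A maximal inequality}
We use the following known fact. Let $\Phi(p,Z)$ be a semialgebraic function, let $Z_1,\dots,Z_N$ be independent random vectors, and suppose that $\abs{\Phi(p,Z_i)}\le Y_i$ for all $p$. Then
\begin{equation}\label{eq:maximal}
 \E\sup_p\Bigl|\sum_i\bigl(\Phi(p,Z_i)-\E\Phi(p,Z_i)\bigr)\Bigr|
 \le C_\Phi\Bigl(\sum_i\E Y_i^2\Bigr)^{1/2},
\end{equation}
where $C_\Phi$ depends only on $\Phi$. Indeed, the subgraphs of the functions $\Phi(p,\cdot)$ form a semialgebraic family, which has finite Vapnik--Chervonenkis dimension \cite{SY}. The bound is then the maximal inequality for independent processes of bounded pseudodimension \cite[Secs.~4 and~7]{Pollard}. It does not require identical distributions.

\myparagraph{Step 2) Splitting the sum}
Let $\tilde g_i=g_i(p,b_i)-g_i(p,\bg)$. By \eqref{eq:increment} and Young's inequality,
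\[
 \abs{\tilde g_i}\le\varepsilon m_i/4+C_1\zeta_i^3,
\]
where $C_1$ depends only on $\varepsilon$. Choose $C_2=C_2(d,\varepsilon)$ such that $C_1\E\zeta_i^3\le\varepsilon C_2\sigma^3/4$, and let $I(p)=\{i:m_i(p)\le C_2\sigma^3\}$. This set is not random. For $i\notin I(p)$,
\begin{align*}
 \abs{\tilde g_i-\E\tilde g_i}&\le\varepsilon m_i/2+C_1(\zeta_i^3+\E\zeta_i^3)\\
 &\le\varepsilon m_i+C_1(\zeta_i^3-\E\zeta_i^3).
\end{align*}
The quantity to be bounded is therefore at most
\[
 \varepsilon\sum_im_i+\Bigl|\sum_{i\in I(p)}(\tilde g_i-\E\tilde g_i)\Bigr|
 +C_1\Bigl|\sum_{i\notin I(p)}(\zeta_i^3-\E\zeta_i^3)\Bigr|.
\]

\myparagraph{Step 3) The remaining terms}
The functions $\tilde g_i\mathbf 1_{i\in I(p)}$ and $\zeta_i^3\mathbf 1_{i\notin I(p)}$ are fixed semialgebraic functions of $p$ and $Z_i=(x_g,x_i,b_i,C_2\sigma^3)$. Both are bounded in absolute value by a constant multiple of $\sigma^3+\zeta_i^3$, whose second moment is $O(\sigma^6)$. By \eqref{eq:maximal}, the supremum over $p$ of the last two terms has expectation $O(\sigma^3\sqrt N)$. Markov's inequality completes the proof.

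\subsection{Proof of Lemma~\ref{lem:family}}

\myparagraph{Step 1) Geometry}
For a landmark at $\ell_j(t)$, the vector $x_i-z$ differs from $t\tau_j$ by at most $3h$. By \eqref{eq:unit},
\begin{equation}\label{eq:close}
 \abs{\dg-t}\le3h,\qquad\norm{\bg-\tau_j}\le6h/t .
\end{equation}
In $G_0$ we have exactly $\bg=\tau_0$. Hence $\dmin\ge1/2$ and $\Lambda\le(D+3h)/(1-3h)\le2D\le L$.

For unit vectors $a,a'$, the least eigenvalue of $P_a+P_{a'}$ is $1-\abs{a^Ta'}$. Since $\abs{\tau_0^T\tau_j}\le\sqrt3/2$, this eigenvalue is at least $1/10$ for a home bearing from $G_0$ and one from $G_j$, $j\ge1$. Pairing $n$ landmarks of $G_0$ with those of $G_1$ gives $\lambda_0\ge n/10$. Pairing the near landmarks of $G_0$ with those of some $G_j$, $j\in B$, gives $\lambda_2\ge k/11$. We also have $N\le7n$ and $n/D\le2k$, so that
\[
 \sum_i\dg^{-2}\le\frac{4k+N/D^2}{(1-3h)^2}\le19k .
\]
Thus $\kappa_0\le70d$, $\kappa_2\le209d$, and $\rho^2\le11d\sigma^2/k\le22d\sigma^2D/n$.

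\myparagraph{Step 2) The far landmarks}
Two Gaussians with covariance $\sigma^2I$, whose means are at distance $\Delta$, are at total variation distance at most $\Delta/(2\sigma)$. By \eqref{eq:close}, $\TV(F_j,H_j)\le3h\sqrt n/(D\sigma)=3\epsilon$.

\myparagraph{Step 3) The hidden subset}
We use the standard second moment computation \cite{IS,Baraud}. Moving a landmark of $G_j$ from far to near shifts the mean of $y_i$ by a vector that does not depend on $i$. Write its squared norm as $a\sigma^2$. By \eqref{eq:close},
\[
 a\le144h^2/\sigma^2=144\epsilon^2D^2/n\le1 .
\]
If $K_j'$ is an independent copy of $K_j$, integrating the squared likelihood ratio gives
\begin{align*}
 1+\chi^2(Q_j\|F_j)&=\E\,e^{a\abs{K_j\cap K_j'}}\le\Bigl(1+\frac kn(e^a-1)\Bigr)^k\\
 &\le e^{2ak^2/n}\le e^{288\epsilon^2}\le1+576\epsilon^2 .
\end{align*}
The first inequality holds because the expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Thm.~4]{Hoeffding}. The third uses $k\le n/D$. Finally, $\TV(Q_j,F_j)\le\frac12\chi^2(Q_j\|F_j)^{1/2}\le12\epsilon$.

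\end{document}
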